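\documentclass{article}
\usepackage[left=1.3in, right=1.3in, bottom=1.3in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}

\title{Kernelized Hashing under the Best Monotone Transformation:\\ Euclidean Search Bounds from Comparisons Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone transformation leaves the ranking given by a similarity function unchanged, but it changes the geometry on which kernelized locality-sensitive hashing (KLSH) depends. We show that one index can compete with every transformation at once, using only comparisons between similarity values. Suppose that some unknown transformation turns the similarity into a Hilbert distance in which the database has effective rank $D$, and that queries follow the data distribution or any other distribution we can sample. Then approximate nearest neighbor search in that unknown distance reduces to ordinary Euclidean search. The reduction loses a factor $1+O(\eps)$ in approximation and $n^{O(\eps)}\mathrm{poly}(D)$ in cost. For example, let the similarity be any decreasing function of the distance between hidden vectors in $\R^{d_0}$. Then a $(c+o(1))$-approximate nearest neighbor can be found with $\mathrm{poly}(d_0,\log n)$ comparisons and time $\mathrm{poly}(d_0)\,n^{1/(2c^2-1)+o(1)}$. This is the optimal hashing exponent even when the vectors are given.
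\end{abstract}

\section{Introduction}

Many retrieval systems rank items by a similarity function that is available only as a black box. Locality-sensitive hashing (LSH) answers approximate nearest neighbor queries in sublinear time in high dimensions~\cite{him}, and its best possible exponent is known~\cite{ar,ar_lower}, but it needs coordinates. Kulis and Grauman~\cite{klsh} introduced KLSH to bring hashing to black-box kernels. It hashes an item through its kernel values against a few landmarks.

Jiang, Que and Kulis~\cite{jqk} identified KLSH with LSH after kernel PCA, which ties its accuracy to the spectrum of the kernel. They also pointed out a freedom peculiar to retrieval: $\kappa$ may be replaced by $f\circ\kappa$ for any increasing $f$. Tuning the rank together with a one-parameter family of transformations gave them large gains in recall. They left open how $f$ should be chosen, and what the best choice would achieve.

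The choice can matter enormously. A narrow Gaussian kernel on $\R^{d_0}$ has a Gram matrix close to the identity. Its spectrum is flat, and every item is an approximate nearest neighbor in the kernel metric. After a logarithm, the same similarity describes a $d_0$-dimensional Euclidean problem. For a black box we are not told which transformation plays the role of the logarithm. The candidates form an infinite-dimensional family, and low rank is not a convex condition on them.

In this paper we prove that the transformation need not be found. We replace the kernel values in KLSH by their ranks, and we replace kernel PCA by a semidefinite program. The resulting index is invariant under all monotone transformations. For each transformation that has small effective rank, it attains the time and space exponents of any chosen Euclidean data structure, as if the transformation and its feature vectors had been supplied.

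\subsection{Related work and our contributions}

The retrieval bound of~\cite{jqk} concerns one fixed kernel and carries an additive spectral error.\footnote{We do not use that bound. Its proof relies on the pointwise estimate $\|P_{V_k}^{\perp}\Phi(x)\|\le\sqrt{\lambda_k}$, which fails for a nearly uniform distribution on many orthonormal vectors.} For black-box search in general metrics, the cost is exponential in the doubling dimension~\cite{kl}. Comparison-based indexes~\cite{goyal,tschopp,haghiri} are invariant under monotone transformations. Their guarantees are stated through disorder, rank-distortion or expansion constants, and do not give sublinear time with polynomial dependence on the dimension for general Euclidean data. These methods use triplet comparisons, a weaker oracle than ours, and they do not use training queries. Daliri et al.~\cite{daliri} prove a linear worst-case lower bound when only distances from the query can be compared with each other.

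One might instead recover the hidden vectors first. The consistency theory of ordinal embedding~\cite{kleindessner,arias} requires a sample that becomes dense, and so exponentially large in the dimension. Bounds on the error in predicting a random comparison~\cite{jjn} do not control the one pair in $n$ that matters for retrieval.

Several of our ingredients have precedents. BoostMap~\cite{boostmap} learns a retrieval embedding from distances to landmarks. Kar and Jain~\cite{kar} learn transfer functions on landmark similarities for classification, and semidefinite programs have been used to fit ordinal data~\cite{gnmds}. Cayton and Dasgupta~\cite{cayton} and Khanna, Padaki and Waingarten~\cite{kpw} learn indexes from sample queries when coordinates are known. Our upper estimate of distances is a regularized form of the simplex bound of~\cite{simplex}. Our landmark count uses a determinant argument familiar from~\cite{srinivas}, and our tree borrows the ring idea of~\cite{him} and the hash function of~\cite{diim}.

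Our main contribution is a reduction from search by comparisons to Euclidean search (Theorem~\ref{thm:main}). It makes no assumption on smoothness, density, aspect ratio or eigenvalue gaps, and the similarity need not be positive definite. To our knowledge it gives the first comparison-based index with the hashing exponent and polynomial dependence on the dimension. It has two further consequences. A single algorithm attains the data-dependent hashing exponents for all $\ell_p$, $1\le p\le 2$, and for the $\chi^2$ and intersection kernels, without being told which one it faces. Also, on every point set in these spaces, near-linearly many comparisons give approximate nearest neighbors for almost all of the points.

\section{Background: Similarities, Rank and Euclidean Search}

Let $\kappa$ be a symmetric real function on $\cX\times\cX$, and let the database $S$ be a list of $n\ge2$ items. A \emph{comparison} reports the sign of $\kappa(x,y)-\kappa(x',y')$, at the cost of two evaluations. Comparisons are exactly the information about $\kappa$ that survives all strictly increasing transformations. Our algorithm has no other access to the items. Running times are in the real-arithmetic model, and all functions are assumed measurable.

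A \emph{model} of $\kappa$ is a map $\Phi$ from $\cX$ to a Hilbert space $\cH$ such that $d(x,y)=\|\Phi(x)-\Phi(y)\|$ satisfies
\[
\kappa(x,y)>\kappa(x',y')\iff d(x,y)<d(x',y').
\]
If $f$ is strictly increasing and $f\circ\kappa$ is a normalized positive semi-definite kernel, then its feature map is a model. For $B\subseteq S$, write $\pi_B(q)$ for the nearest item of $B$ to $q$, with ties broken by position in $S$, and put $d(q,B)=d(q,\pi_B(q))$.

For nonempty $A\subseteq S$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be the covariance eigenvalues of $\Phi(x)$ for $x$ uniform in $A$. The \emph{effective rank} $\rank_\gamma(\Phi,S)$ is the least $D$ such that
\[
\sum_{i>D}\lambda_i(A)\le\gamma^2\diam(A)^2\qquad\text{for every nonempty }A\subseteq S .
\]
That is, kernel PCA with $D$ components is accurate on each subset at the scale of that subset. The effective rank is at most $\dim\cH$, and it is small for many infinite-dimensional models (Section~\ref{sec:discussion}). It places no restriction on the queries.

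Fix $c>1$. A \emph{Euclidean structure} with costs $Q(n),U(n),P(n)\ge1$ stores any $n'\le n$ points of $\R^k$. For each fixed query that has a stored point within distance $1$, it returns a stored point within distance $c$ with probability at least $1/2$ over the coins of its construction. Up to factors $k^{O(1)}$, its query time is $Q(n)$, its space is $n'U(n)$, and its construction time is $n'P(n)$.

\begin{theorem}\label{thm:euclid}
\cite{ar,alrw} For fixed $c>1$ there is a Euclidean structure with $Q,U,P\le n^{1/(2c^2-1)+o(1)}$. More generally, there is one with $Q\le n^{\rho_q+o(1)}$ and $U\le n^{\rho_u+o(1)}$ whenever $\rho_q,\rho_u\ge0$ satisfy $c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ge\sqrt{2c^2-1}$.
\end{theorem}

\section{A Rank-Based Form of KLSH}
\label{sec:algorithm}

From now on $0<\eps\le1/(100c)$, the number $H=1/\eps$ is an integer, and $\gamma=\eps^7$. We describe the algorithm in terms of the distance $d$ of an arbitrary model. A distance is always stored as a pair of items, and is only ever compared with other distances. The algorithm is therefore the same for all models.

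\vspace{1mm}
\noindent\textbf{Ranks as Features.}
Let $B\subseteq S$ be nonempty, and let $\nu$ be a distribution of queries. Let $z_0$ be the first item of $B$. Draw $m$ queries and let the landmarks $z_1,\dots,z_m$ be their nearest neighbors in $B$.

Next draw $K$ more queries $q$. For each $j=0,\dots,m$, the $2K$ distances $d(q,z_j)$ and $d(\pi_B(q),z_j)$ are the \emph{cuts} of $z_j$. They divide $[0,\infty)$ into at most $4K+1$ \emph{cells}, namely the cuts themselves and the intervals that remain when the cuts are removed. The feature $\phi(x)$ is the $0/1$ vector that marks, for each $j$, the cell containing $d(x,z_j)$. It is computed by $m+1$ binary searches.

\vspace{1mm}
\noindent\textbf{A Convex Substitute for Kernel PCA.}
A \emph{request} $(a,J,C)$ consists of a distance $a$, a half-line $J$ of the form $(b,\infty)$ or $[b,\infty)$, and a number $C\in\{c,\eps^{-2}\}$. Maps $\psi:\cX\to\R^k$ and $\psi':B\to\R^k$ \emph{serve} a query $q$ for this request if
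\begin{align*}
d(q,B)\le a&\ \Longrightarrow\ \|\psi(q)-\psi'(\pi_B(q))\|\le1,\\
d(q,y)\in J&\ \Longrightarrow\ \|\psi(q)-\psi'(y)\|>C\qquad\text{for every }y\in B .
\end{align*}
For symmetric matrices $A\succeq0$, $A_1$ and $A_2$, put $u_i(x)=\phi(x)^TA_i\phi(x)$ and
\begin{equation}\label{eq:F}
F(q,y)=(\phi(q)-\phi(y))^TA(\phi(q)-\phi(y))+u_1(q)+u_2(y).
\end{equation}
Let $F_+$ be the same expression with $u_1,u_2$ replaced by their positive parts. Then $F_+(q,y)=\|\psi(q)-\psi'(y)\|^2$ for
\begin{equation}\label{eq:psi}
\psi(q)=\big(A^{1/2}\phi(q),\sqrt{u_1(q)_+},0\big),\qquad
\psi'(y)=\big(A^{1/2}\phi(y),0,\sqrt{u_2(y)_+}\big).
\end{equation}

Draw $N$ further queries $q_1,\dots,q_N$, which are shared by all requests, and fix a tolerance $\eta$. Given a request, we look for $A\succeq0,A_1,A_2$, with entries at most $\Xi$ in absolute value, such that
\begin{gather}
F(q_i,y)\ge(1+\eps)C^2\qquad\text{whenever }y\in B\text{ and }d(q_i,y)\in J,\label{eq:far}\\
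\frac1N\sum_{i:\,d(q_i,B)\le a}\big(F_+(q_i,\pi_B(q_i))-1+\eps\big)_+\le\eps\eta .\label{eq:near}
\end{gather}
These constraints are convex. We run the ellipsoid method~\cite{gls} for a fixed polynomial number of steps. The request is \emph{accepted} if a feasible point is found, and is then answered by~\eqref{eq:psi}. Otherwise it is \emph{rejected}. If \eqref{eq:far} is vacuous, we accept with the zero solution. We call this procedure the \emph{learner}.

\vspace{1mm}
\noindent\textbf{Handling All Scales.}
The learner will work at distances comparable to $\diam B$. We cannot tell which distances these are, so we use its own rejections to decide when to move to a smaller set. Given $Y\subseteq S$, a query distribution and a tolerance $\zeta$, a \emph{node} is built as follows. Each step uses fresh queries.

\begin{enumerate}[1.]
\item \emph{Center.} Let $\mathrm{med}(q)$ be the $\lceil|Y|/2\rceil$-th smallest distance from $q$ to the items of $Y$. Among $\lceil1/\zeta\rceil$ queries, let $o$ minimize $\mathrm{med}$, and put $R=\mathrm{med}(o)$.

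\item \emph{Ball.} Let $\mathrm{lo}(q)\le\mathrm{hi}(q)$ be the two numbers $d(o,q)$ and $d(o,\pi_Y(q))$ in order. Put $R_0=R$. For $j=0,\dots,H-2$, draw $\lceil H/\zeta\rceil$ queries. Let $R_{j+1}$ be the maximum of $R_j$ and of $\mathrm{hi}(q)$ over those with $d(q,Y)\le R$ and $\mathrm{lo}(q)\le R_j$. Choose $j^*$ uniformly from $\{0,\dots,H-1\}$ and put $B=\{y\in Y:d(o,y)\le R_{j^*}\}$. If $R=0$, put $\theta=0$ and skip the remaining steps.

\item \emph{Search structures.} Let $a_1,\dots,a_\ell$ be the distances $d(q,B)$ of $\ell$ queries, where $\ell$ is the least positive integer with $(\ell+1)(1-\eps^2\zeta/2)^{\ell-1}\le\zeta$. Set up the learner on $B$ with $\eta=\zeta/\ell$. List $0$ and the distinct distances $d(q_i,y)$, $i\le N$, $y\in B$, as $0=v_1<v_2<\cdots$. For each $a_i$, find by binary search an index $t$ such that $(a_i,(v_t,\infty),c)$ is accepted and either $t=1$ or $(a_i,(v_{t-1},\infty),c)$ is rejected. Store the resulting points $\psi'(B)$ in $\lceil\log_2(1/\zeta)\rceil$ independent Euclidean structures.

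\item \emph{Buckets.} Submit the requests $(a_i,[R,\infty),\eps^{-2})$. Let $\theta$ be the minimum of $R$ and of all $a_i$ whose request is rejected. Let $a^\circ$ be the largest $a_i<\theta$, if there is one, and let $\psi_\circ,\psi'_\circ$ answer its request. Draw a standard Gaussian vector $g$ and a uniform $\xi\in[0,1)$, and put $h(v)=\lfloor\eps\langle g,v\rangle+\xi\rfloor$. Divide $B$ into buckets according to $h(\psi'_\circ(y))$.
\end{enumerate}

The \emph{children} of the node are $Y\setminus B$ and the buckets with at most $3|Y|/4$ items. They are disjoint, and $|Y\setminus B|\le|Y|/2$.

A query $q$ at the node is sent to every Euclidean structure of Step 3, each through its own map $\psi$. Let $\hat y$ be the nearest to $q$ among the returned items and the first item of $B$. If $d(q,\hat y)<\theta$ and $d(o,q)\le R_{j^*}$, then $q$ moves to the bucket numbered $h(\psi_\circ(q))$. Otherwise it moves to $Y\setminus B$. It stops if the required child is empty or does not exist. The index is a forest of trees of such nodes. Small sets are leaves and are scanned, and the answer is the nearest item seen in any tree.

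\section{Theoretical Analysis}

\subsection{A retrieval guarantee}

Throughout this subsection, $\Phi$ is any model with $\rank_\gamma(\Phi,S)\le D$, where $D\ge1$. All proofs are in the appendix.

Let $\Delta>0$ be an upper bound on $\diam B$. It is used only in the analysis. Call a request $(a,J,C)$ \emph{easy} if
\[
a\le\sigma\quad\text{and}\quad J\subseteq[(1+5\eps)C\sigma,\infty)\qquad\text{for some }\sigma\in[\eps^5\Delta,\ \Delta/\eps].
\]
Our first lemma says that the learner reproduces, up to a factor $1+5\eps$, any gap that the hidden model has at these scales.

\begin{lemma}\label{lem:learner}
For $0<\eta<1/2$ one can choose $m,K,N,\Xi$ and the number of ellipsoid steps, depending only on $D,n,\eps,\eta$ and at most $(D\log n/(\eps\eta))^{O(1)}$, so that the following holds for all $B$, $\Delta$ and $\nu$. With probability at least $1-2\eta$,
\begin{enumerate}[(i)]
\item every easy request is accepted, and
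\item the answer to each accepted request serves all queries outside a set of $\nu$-measure at most $2\eta$.
\end{enumerate}
\end{lemma}

Say that a node \emph{succeeds} on $q$ if $d(q,\hat y)\le(1+7\eps)c\,d(q,Y)$, or if $q$ moves to a child containing $\pi_Y(q)$. Failure has two sources. The first is made rare by using more training queries. The second is overcome by repetition.

\begin{lemma}\label{lem:node}
For $0<\zeta<1/2$, a node uses $N_0\le(D\log n/(\eps\zeta))^{O(1)}$ training queries. Let $q$ be an independent query from the same distribution. The node succeeds on $q$ unless one of three events $E_0,E_1,E_2$ occurs, where:
\begin{enumerate}[(i)]
\item $\Pr[E_0]\le11\zeta$;
\item given $q$ and the training queries, $E_1$ depends only on $j^*$ and has probability at most $\eps$;
\item given $q$, the training queries and all coins except $(g,\xi)$, $E_2$ has probability at most $5\eps$.
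\end{enumerate}
\end{lemma}

Our main result follows.

\begin{theorem}\label{thm:main}
Fix a Euclidean structure with approximation $c$ and costs $Q,U,P$. Let $0<\delta<1/2$. There is a randomized algorithm that uses $\kappa$ only through comparisons and has the following property. It is given $D,\eps,\delta$, an arbitrary database $S$ of $n$ items, and $n$ independent training queries from an arbitrary distribution $\nu$. On an independent query $q\sim\nu$ it returns $\hat y\in S$ such that, for \emph{every} model $\Phi$ of $\kappa$ with $\rank_{\eps^7}(\Phi,S)\le D$,
\[
\Pr\Big[\,\|\Phi(q)-\Phi(\hat y)\|\le(1+7\eps)\,c\,\min_{y\in S}\|\Phi(q)-\Phi(y)\|\,\Big]\ge1-\delta .
\]
With $M=\big(n^{\eps}D\log n/(\eps\delta)\big)^{O(1)}$, a query takes $M$ comparisons and time $MQ(n)$. The index takes space $MnU(n)$, and is built with $Mn$ comparisons in time $Mn(P(n)+Q(n))$.
\end{theorem}

\subsection{Discussion and Extensions}
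\label{sec:discussion}

\noindent\textbf{Reading the Guarantee.}
The error is purely multiplicative, however small the nearest neighbor distance is. For constant $\eps$, the spectrum only has to be captured to constant relative precision. Every point of the trade-off in Theorem~\ref{thm:euclid} is then attained up to $O(\eps)$ in the exponents and the factor $\mathrm{poly}(D/\delta)$. Any future improvement for Euclidean search transfers in the same way.

When the database and the query are i.i.d., no separate training set is needed.

\begin{corollary}\label{cor:iid}
Suppose that the items of $S$ and the query are i.i.d. Then Theorem~\ref{thm:main} holds without training queries, for every model with $\rank_{\eps^7}(\Phi,S)\le D$ almost surely.
\end{corollary}

\vspace{1mm}
\noindent\textbf{One Index for Many Kernels.}
Suppose that the items have hidden representations in $\R^{d_0}$. Let $\kappa$ be an unknown strictly decreasing function of one of the Hilbert distances
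\begin{equation}\label{eq:examples}
d(x,y)^2=\sum_{i=1}^{d_0}|x_i-y_i|^p\quad(1\le p\le2),\qquad
d(x,y)^2=\sum_{i=1}^{d_0}\frac{(x_i-y_i)^2}{x_i+y_i}\quad(x,y\ge0),
\end{equation}
where $0/0=0$. This covers Gaussian and Laplacian kernels of any bandwidth, and cosine similarity. It also covers the intersection and $\chi^2$ kernels on normalized histograms, with all the transformations used in~\cite{jqk}. Except when $p=2$, these models are infinite-dimensional in general.

\begin{corollary}\label{cor:examples}
The distances~\eqref{eq:examples} have $\rank_\gamma\le5d_0^2/\gamma^2$ on every database, for all $0<\gamma\le1$. Fix $c>1$ and let $\rho=1/(2c^2-1)$. In the setting of Theorem~\ref{thm:main} or Corollary~\ref{cor:iid}, a single algorithm that knows only $c,d_0,\delta$ finds a $(c+o(1))$-approximate nearest neighbor in $d$ with probability at least $1-\delta$. A query takes $\mathrm{poly}(d_0\log n/\delta)$ comparisons and time $\mathrm{poly}(d_0/\delta)\,n^{\rho+o(1)}$. Space and construction time are $\mathrm{poly}(d_0/\delta)\,n^{1+\rho+o(1)}$.
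\end{corollary}

In terms of the approximation $c_p=c^{2/p}$ in the $\ell_p$ norm, the exponent is $1/(2c_p^p-1)$. This is what Theorem~\ref{thm:euclid} yields when $p$ and the coordinates are known.

\vspace{1mm}
\noindent\textbf{Extension to Arbitrary Point Sets.}
When the queries are known in advance, no distributional assumption remains.

\begin{corollary}\label{cor:all}
Let $\kappa$ be as in Corollary~\ref{cor:examples}, and let $S$ be any $n$ items. With $n\,\mathrm{poly}(d_0\log n/\delta)$ comparisons and time $\mathrm{poly}(d_0/\delta)\,n^{1+\rho+o(1)}$, one can assign to each item another item of $S$. The assigned item is a $(c+o(1))$-approximate nearest neighbor among the other items, with at most $\delta n$ exceptions in expectation.
\end{corollary}

\vspace{1mm}
\noindent\textbf{What Cannot Be Improved.}
Polynomial dependence on $D$ is necessary even with exact kernel values, by a standard argument (cf.~\cite{kl}). Draw $n\ge D$ items and the query uniformly from $D$ orthonormal vectors. Fix the database and the coins, and consider the run in which every evaluation of the query against another item returns $0$. With $t$ evaluations, this run examines or outputs at most $t+1$ items. Unless the query equals one of them, it is the actual run and returns an item at distance $\sqrt2$. But the query occurs in $S$ with probability at least $1-1/e$. So the success probability is at most $(t+1)/D+1/e$, for any approximation factor.

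The exponent $\rho$ is optimal for data-dependent hashing on random Euclidean instances~\cite{ar_lower}. Given such an instance, one can sample training queries and simulate comparisons. A smaller exponent in Corollary~\ref{cor:examples} would therefore beat hashing with full access to the coordinates.

\section{Conclusion}

For queries from a distribution that can be sampled, the order of the similarity values is enough to search as fast as with the feature vectors of the best monotone transformation, up to factors polynomial in the effective rank and an arbitrarily small loss in the exponent. The result is asymptotic: the polynomial $M$ has large degree, and we report no experiments. Our proof assumes exact comparisons, does not cover adversarial queries, and compares pairs that share no item. It would be interesting to know whether triplet comparisons suffice for the same exponent.

\section*{Appendix}

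We begin with the landmarks. For Lemma~\ref{lem:landmarks} and the proof of Lemma~\ref{lem:learner}, we identify each item with its image under $\Phi$. We translate so that $z_0=0$ and rescale so that $\Delta=1$, which places $B$ in the unit ball. Let $V:\R^m\to\cH$ have columns $z_1,\dots,z_m$, let $G=V^*V$, and define
\[
w(x)=(G+\gamma^2I)^{-1/2}V^*x,\qquad Z=\big(I-V(G+\gamma^2I)^{-1}V^*\big)^{1/2},\qquad e(x)=\|Zx\|.
\]
Both $w$ and $Z$ are linear. By the formula for ridge regression,
\begin{equation}\label{eq:ridge}
e(x)^2=\|x\|^2-\|w(x)\|^2=\min_{\alpha\in\R^m}\big(\|x-V\alpha\|^2+\gamma^2\|\alpha\|^2\big).
\end{equation}

\begin{lemma}\label{lem:landmarks}
If $z_1,\dots,z_{m+1}$ are i.i.d.\ in $B$, then $\Pr[e(z_{m+1})>4\gamma]\le3(D+1)\ln(1/\gamma)/(m+1)$.
\end{lemma}

\begin{proof}
Call $z_i$ \emph{exceptional} if the minimum in~\eqref{eq:ridge}, taken with the other $m$ points as landmarks, exceeds $16\gamma^2$. By exchangeability it suffices to show that the number $t$ of exceptional points is at most $3(D+1)\ln(1/\gamma)$.

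Exceptional points are distinct, because a repeated point has minimum at most $\gamma^2$. Let $\Gamma$ be their Gram matrix. Each Cholesky pivot of $\Gamma+\gamma^2I$ equals $\gamma^2$ plus the ridge minimum of one exceptional point against the preceding ones. Removing landmarks cannot decrease that minimum, so $\det(I+\Gamma/\gamma^2)\ge17^t$.

The eigenvalues of $\Gamma$ sum to at most $t$. By the rank assumption, the squared distances of the $t$ points from some $D$-dimensional affine subspace sum to at most $\gamma^2t$. Hence the eigenvalues of $\Gamma$ after the first $D+1$ sum to at most $\gamma^2t$. Concavity of the logarithm and $\ln(1+u)\le u$ give
\[
t\ln17\le(D+1)\ln\Big(1+\frac{t}{(D+1)\gamma^2}\Big)+t\le2(D+1)\ln(1/\gamma)+2t .
\]
Since $\ln17-2>2/3$, the claim follows.
\end{proof}

We now prove Lemma~\ref{lem:learner}. The main step is to construct a function of the form~\eqref{eq:F} that never underestimates squared distances, up to a cap, and is nearly exact on typical nearest neighbor pairs. This function depends on $\Phi$, and the algorithm never computes it.

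\begin{proof}[Proof of Lemma~\ref{lem:learner}]
\emph{Step 1: an upper estimate.} Put
\[
F_0(q,y)=\|w(q)-w(y)\|^2+(1+\eps)e(q)^2+(1+1/\eps)e(y)^2 .
\]
We have $d(q,y)^2=\|w(q)-w(y)\|^2+\|Z(q-y)\|^2$. Apply $(s+s')^2\le(1+\eps)s^2+(1+1/\eps)s'^2$ to the two inequalities $\|Z(q-y)\|\le e(q)+e(y)$ and $e(q)\le\|Z(q-y)\|+e(y)$. This gives, for all $q$ and $y$,
\begin{equation}\label{eq:sandwich}
d(q,y)^2\le F_0(q,y)\le(1+\eps)^2d(q,y)^2+3e(y)^2/\eps .
\end{equation}

\emph{Step 2: passing to ranks.} Let $\tau(x)\in\R^{m+1}$ have coordinates $\tau_j(x)=d(x,z_j)^2$. Since $\langle x,z_j\rangle=(\tau_0(x)+\|z_j\|^2-\tau_j(x))/2$, the vector $w(x)$ is an affine function $w[\tau]$ of $\tau(x)$. Likewise $e(x)^2$ is the quadratic function $e^2[\tau]=\tau_0-\|w[\tau]\|^2$. Thus the three terms of $F_0$ are polynomials in $(\tau(q),\tau(y))$.

Let $\Lambda=(1+1/\eps)^2$. Because $\|(G+\gamma^2I)^{-1/2}\|\le1/\gamma$, there is a number $W$, depending only on $m$ and $\eps$, with $\eps^{-8}\le W\le(m/\eps)^{O(1)}$ and the following property. On $[0,\Lambda]^{2m+2}$, each of the three polynomials is at most $W$ in absolute value and is $W$-Lipschitz in the maximum norm.

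Partition $[0,\Lambda]$ into $n_\Lambda=\lceil\Lambda W/\gamma^2\rceil$ intervals of length at most $\gamma^2/W$. Call a cell \emph{fine} if the squares of all its elements lie in one of these intervals, and \emph{coarse} otherwise. If the cell of $d(x,z_j)$ is fine, let $\hat\tau_j(x)$ be the midpoint of its interval. Otherwise let $\hat\tau_j(x)=0$. Let $\omega(x)$ be the number of $j$ for which the cell of $d(x,z_j)$ is coarse. Both $\hat\tau(x)$ and $\omega(x)$ are linear in $\phi(x)$. So is the constant $1$, which is the sum of the coordinates belonging to $z_0$. Therefore
\begin{align*}
F^*(q,y)&=\|w[\hat\tau(q)]-w[\hat\tau(y)]\|^2+u_1(q)+u_2(y),\\
u_1(q)&=(1+\eps)\,e^2[\hat\tau(q)]+2\gamma^2+3W\omega(q),\\
u_2(y)&=(1+1/\eps)\,e^2[\hat\tau(y)]+2\gamma^2+3W\omega(y)
\end{align*}
has the form~\eqref{eq:F}, with $A\succeq0$ and all matrix entries at most $(m/\eps)^{O(1)}$ in absolute value.

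Suppose that $\omega(q)=\omega(y)=0$. Then replacing $\tau$ by $\hat\tau$ changes each term of $F_0$ by at most $\gamma^2$. Hence $u_1(q),u_2(y)\ge0$, and
\begin{equation}\label{eq:fine}
F_0(q,y)\le F^*(q,y)=F^*_+(q,y)\le F_0(q,y)+7\gamma^2 .
\end{equation}
In every other case $F^*(q,y)\ge-2W+3W=W$. So for all $q\in\cX$ and $y\in B$,
\begin{equation}\label{eq:over}
\min\{d(q,y)^2,\eps^{-8}\}\le F^*(q,y)\le F^*_+(q,y)\le10(m+1)W .
\end{equation}

\emph{Step 3: accuracy on nearest neighbors.} Put $X(q)=0$ if $d(q,B)>1/\eps$, and otherwise
\[
X(q)=\big(F_+^*(q,\pi_B(q))-(1+\eps)^2d(q,B)^2-\eps^{11}\big)_+ .
\]
We bound the expectation of $X(q)$ over the landmarks, the cuts and an independent $q\sim\nu$. Write $y=\pi_B(q)$. If $d(q,B)\le1/\eps$, then all coordinates of $\tau(q)$ and $\tau(y)$ lie in $[0,\Lambda]$.

Fix the landmarks and an index $j$. The values of $\tau_j$ at $q$ and at the $K$ queries that define the cuts are i.i.d. Suppose that $\tau_j(q)\le\Lambda$ and that its cell is coarse. Then $\tau_j(q)$ is the unique minimum or the unique maximum of those among the $K+1$ values that lie in its interval. Indeed, otherwise it equals a squared cut or lies between two squared cuts in that interval. At most $2n_\Lambda$ of the $K+1$ values are of this kind. The same argument applies to $y$. Hence
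\[
\Pr[\,d(q,B)\le1/\eps\text{ and }\omega(q)+\omega(y)>0\,]\le4(m+1)n_\Lambda/(K+1).
\]

Now suppose that $\omega(q)=\omega(y)=0$. If $e(y)\le4\gamma$, then $X(q)=0$ by~\eqref{eq:sandwich} and~\eqref{eq:fine}, because $48\gamma^2/\eps+7\gamma^2\le\eps^{11}$. If $e(y)>4\gamma$, we still have $X(q)\le3/\eps$, because $e(y)\le1$. With Lemma~\ref{lem:landmarks} and~\eqref{eq:over},
\[
\mathbb E X\le\frac{9(D+1)\ln(1/\gamma)}{\eps(m+1)}+\frac{40(m+1)^2Wn_\Lambda}{K+1}.
\]
Choose first $m$ and then $K$, both of polynomial size, so that $\mathbb EX\le\eta^2\eps^{12}$. By Markov's inequality, with probability at least $1-\eta$,
\begin{equation}\label{eq:markov}
\frac1N\sum_{i=1}^NX(q_i)\le\eta\eps^{12}.
\end{equation}

\emph{Step 4: proof of (i).} Assume~\eqref{eq:markov}. Take any easy request with its $\sigma\in[\eps^5,1/\eps]$, and set $F=F^*/((1+6\eps)\sigma^2)$. Since $(1+5\eps)C\sigma\le\eps^{-4}$, the bound~\eqref{eq:over} shows that $d(q,y)\in J$ implies
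\[
F(q,y)\ge\frac{(1+5\eps)^2}{1+6\eps}\,C^2\ge(1+2\eps)C^2 .
\]
If $d(q,B)\le a\le\sigma$, then $\eps^{11}\le\eps\sigma^2$ gives
\[
F_+(q,\pi_B(q))\le\frac{(1+\eps)^2+\eps}{1+6\eps}+\frac{X(q)}{\eps^{10}}\le1-\eps+\frac{X(q)}{\eps^{10}} .
\]
So the left side of~\eqref{eq:near} is at most $\eps^2\eta$, and both constraints hold with slack at least $\eps\eta/2$.

The entries of this solution are at most $(m/\eps)^{O(1)}$, and we take $\Xi$ to exceed that bound by $1$. After adding a small multiple of the identity to $A$, we see that the feasible set contains a ball of inverse-polynomial radius. It also lies in a ball of polynomial radius. The ellipsoid method therefore finds a feasible point in a number of steps polynomial in $m,K,1/\eps,1/\eta$. Each step scans at most $N|B|+1$ constraints and checks the entry bounds and $A\succeq0$.

\emph{Step 5: proof of (ii).} Any feasible solution serves all but at most $\eta N$ of the $q_i$. Indeed, $F_+\ge F>C^2$ on the pairs in~\eqref{eq:far}, and each term of~\eqref{eq:near} with $F_+>1$ exceeds $\eps$.

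Fix the landmarks and the cuts. Consider the family of sets $\{q:q\text{ is not served}\}$. It is indexed by the real parameters $(A,A_1,A_2,a,b)$, of which there are $p_0=O(m^2K^2)$, and by four choices of $C$ and the type of $J$. For fixed $q$ and $y$, $F_+(q,y)$ is a maximum of four linear functions of the parameters. So membership of a fixed $q$ is decided by the signs of at most $10n$ affine functions of the parameters. Any $s$ affine functions on $\R^{p_0}$ have at most $(2s+1)^{p_0}$ sign patterns. Hence the family has at most $\Pi=4(20nN+1)^{p_0}$ traces on any $2N$ queries.

The Vapnik--Chervonenkis inequality~\cite{vc} now applies. For $N\ge2/\eta^2$, it bounds by $4\Pi e^{-N\eta^2/8}$ the probability that some set in the family has empirical and true measure differing by more than $\eta$. A polynomial $N$ makes this at most $\eta$, which proves (ii).
\end{proof}

Next we analyze a node, in the original scale of $d$.

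\begin{proof}[Proof of Lemma~\ref{lem:node}]
The bound on $N_0$ follows from Lemma~\ref{lem:learner}, since $\ell\le(1/(\eps\zeta))^{O(1)}$. Say that $R_j$ \emph{separates} $q$ if $\mathrm{lo}(q)\le R_j<\mathrm{hi}(q)$. Let $E_0$ be the event that one of the following fails:
\begin{enumerate}[(a)]
\item $\mathrm{med}(q)\ge R$;
\item if $d(q,Y)\le R$, then $R_j$ separates $q$ for at most one index $j$;
\item $d(q,\hat y)\le(1+7\eps)c\,d(q,B)$ or $d(q,\hat y)<\theta$;
\item if $d(q,B)<\theta$, then $a^\circ$ exists, $d(q,B)\le a^\circ$, and $\psi_\circ,\psi'_\circ$ serve $q$.
\end{enumerate}

\emph{Conditions (a) and (b).} Condition (a) fails only if $q$ is the unique minimizer of $\mathrm{med}$ among itself and the queries of Step 1. This has probability at most $\zeta$. Similarly, for each $j\le H-2$, the probability that $d(q,Y)\le R$, $\mathrm{lo}(q)\le R_j$ and $\mathrm{hi}(q)>R_{j+1}$ is at most $\zeta/H$. If none of these events occurs, then (b) holds, because the $R_j$ are nondecreasing.

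\emph{Conditions (c) and (d).} The triangle inequality gives $\mathrm{hi}(q)-\mathrm{lo}(q)\le d(q,Y)$, so $R_{j+1}\le R_j+R$. Hence $\diam B\le\Delta:=2R/\eps$. If $R=0$, then (c) and (d) are trivial, so assume $R>0$.

Call the components of $[0,\infty)\setminus\{a_1,\dots,a_\ell\}$ \emph{gaps}, and measure them by the law of $d(q,B)$. Put $\zeta'=\eps^2\zeta/2$. With probability at least $1-\zeta$, every gap has mass at most $\zeta'$. To see this, fix $a_i$ and let $u$ be least such that $(a_i,u]$ has mass at least $\zeta'$. If there is no such $u$, the gap to the right of $a_i$ has mass at most $\zeta'$. Otherwise the same is true as soon as another $a_{i'}$ falls in $(a_i,u]$, which fails with probability at most $(1-\zeta')^{\ell-1}$. The leftmost gap is treated in the same way, and the choice of $\ell$ gives the claim.

Call $\Delta/\eps$ and the numbers $\eps^5\Delta(1+\eps)^i<\Delta/\eps$, $i\ge0$, \emph{marks}. There are at most $\eps^{-2}$ marks. The values below $\theta$ that exceed $a^\circ$ lie in a single gap, and so do all values below $\theta$ if $a^\circ$ does not exist. Call this gap and the gaps that contain a mark \emph{bad}. We exclude the following events, with the stated bounds on their additional probability:
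\begin{itemize}
\item some gap has mass above $\zeta'$ \ ($\zeta$);
\item the conclusion of Lemma~\ref{lem:learner} fails \ ($2\eta\le2\zeta$);
\item $d(q,B)$ lies in a bad gap \ ($(\eps^{-2}+1)\zeta'\le\zeta$);
\item one of the at most $\ell+1$ stored pairs of maps does not serve $q$ \ ($2\eta(\ell+1)\le4\zeta$).
\end{itemize}
Condition (d) now holds.

A request of Step 4 with $a_i\le\eps^2R/2$ is easy, with $\sigma=\eps^2R/2=\eps^3\Delta/4$. It is therefore accepted. Using $\eps\le1/(100c)$, we obtain
\begin{equation}\label{eq:theta}
\theta\ge\eps^3\Delta/4>(1+5\eps)c\,\eps^5\Delta .
\end{equation}

If $d(q,B)>\Delta/\eps$, then every item of $B$ is within $(1+\eps)d(q,B)$ of $q$, and (c) holds. Otherwise let $\sigma$ be the least mark with $\sigma\ge d(q,B)$. Since $d(q,B)$ is not in a bad gap, some $a_i$ lies in $[d(q,B),\sigma]$. Let $v_t$ be the value chosen for the first such $a_i$ in Step 3.

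We claim that $v_t\le(1+5\eps)c\sigma$. If not, then $t>1$, and $(a_i,(v_{t-1},\infty),c)$ was rejected. But this request generates the same program as the easy request $(a_i,[v_t,\infty),c)$, which is a contradiction.

The maps stored for $a_i$ serve $q$, so $\psi'(\pi_B(q))$ is within $1$ of $\psi(q)$. Except with probability $\zeta$, one of the Euclidean structures for $a_i$ returns an item $y$ with $\|\psi(q)-\psi'(y)\|\le c$. By the second condition in the definition of serving, $d(q,y)\le v_t\le(1+5\eps)c\sigma$. If $\sigma=\eps^5\Delta$, this is less than $\theta$ by~\eqref{eq:theta}. Otherwise $\sigma\le(1+\eps)d(q,B)$, and $d(q,y)\le(1+7\eps)c\,d(q,B)$. So (c) holds. Adding all the exceptional probabilities gives $\Pr[E_0]\le11\zeta$.

\emph{The events $E_1$ and $E_2$.} Let $E_1$ be the event that (b) holds, $d(q,Y)\le R$, and $R_{j^*}$ separates $q$. Statement (ii) is immediate.

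Let $E_2$ be the event that (a) and (d) hold, $d(q,B)<\theta$, and the bucket numbered $h(\psi_\circ(q))$ is not a child containing $\pi_B(q)$. Only the last requirement depends on $(g,\xi)$, so assume the others. The function $h$ separates two vectors at distance at most $1$ with probability at most $\eps\,\mathbb E|\mathcal N(0,1)|\le\eps$. Two vectors at distance above $\eps^{-2}$ collide with probability at most $\Pr[|\mathcal N(0,1)|<\eps]\le\eps$.

Thus the bucket of $q$ misses $\pi_B(q)$ with probability at most $\eps$. In expectation it contains at most $\eps|Y|$ items with $d(q,y)\ge R$, so it contains more than $|Y|/4$ of them with probability at most $4\eps$. By (a), at most $|Y|/2$ items have $d(q,y)<R$. This proves (iii).

\emph{Success.} Suppose that none of $E_0,E_1,E_2$ occurs. If $d(q,\hat y)\ge\theta$, then $q$ moves to $Y\setminus B$. Either this set contains $\pi_Y(q)$, or $d(q,B)=d(q,Y)$ and (c) gives the required approximation.

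If $d(q,\hat y)<\theta$, then $d(q,Y)\le d(q,B)<\theta\le R$. Since $E_1$ does not occur, $q$ and $\pi_Y(q)$ are both outside or both inside the closed ball of radius $R_{j^*}$ about $o$. In the first case $q$ moves to $Y\setminus B$, which contains $\pi_Y(q)$. In the second case $\pi_Y(q)=\pi_B(q)$. Since $E_2$ does not occur, $q$ moves to a child that contains it.
\end{proof}

We can now assemble the index.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
L=\lceil\log_{4/3}n\rceil,\quad T=\lceil(1-6\eps)^{-L}\ln(2/\delta)\rceil,\quad\zeta=\frac{\delta}{24LT},\quad s=\lceil N_0L/\zeta\rceil .
\]
Since $(1-6\eps)^{-L}=n^{O(\eps)}$, the numbers $T$, $1/\zeta$, $N_0$ and $s$ are all of the form allowed for $M$. Form $L$ disjoint batches of $n_0=\lfloor n/L\rfloor$ training queries.

A tree is built level by level from the root $S$. A set with at most $s$ items is a leaf. To build a level, route its batch through the levels above. A set with more than $s$ items that receives at least $N_0$ queries becomes a node, trained on the first $N_0$ of them. If it receives fewer, it becomes a \emph{dead end}, where queries stop. Sizes shrink by a factor of at least $4/3$ per level, so $L$ batches suffice. We build $T$ trees from the same batches, with independent coins.

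Fix a tree and a level, and condition on the levels above. The query $q$ and the batch for this level are $n_0+1$ i.i.d.\ items. The level has at most $n/s$ sets with more than $s$ items. So at most $N_0n/s$ of the $n_0+1$ items reach such a set together with fewer than $N_0$ others. By exchangeability, $q$ reaches a dead end with probability at most $N_0n/(s(n_0+1))\le\zeta$.

Now condition also on the set that each of these items reaches. Those that reach a given set are i.i.d.\ from $\nu$ conditioned on reaching it. Lemma~\ref{lem:node} applies with this distribution, so $E_0$ occurs at the node reached by $q$ with probability at most $11\zeta$. Over all trees and levels, the probability of a dead end or of $E_0$ is at most $12LT\zeta=\delta/2$.

Next condition only on $q$ and on all the training queries. The trees are then independent. Along the path of $q$ in one tree, each $j^*$ and each $(g,\xi)$ is a fresh random choice. By parts (ii) and (iii) of Lemma~\ref{lem:node}, the path avoids $E_1$ and $E_2$ with probability at least $(1-6\eps)^L$. So, with probability at least $1-\delta/2$, some tree avoids them.

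Altogether, with probability at least $1-\delta$ there is a tree in which $q$ meets no dead end and every node on its path succeeds. Along this path, $\pi_S(q)$ remains in the current set until a $(1+7\eps)c$-approximate nearest neighbor has been seen. If none is seen earlier, the scan of the leaf finds $\pi_S(q)$. The algorithm does not depend on $\Phi$, so this holds for every model of effective rank at most $D$.

It remains to count costs. All factors described as polynomial are polynomial in $D\log n/(\eps\zeta)$. A node on $Y$ sorts $O(N_0|Y|)$ distances and solves polynomially many programs, each in time $|Y|$ times a polynomial. It builds polynomially many Euclidean structures, each on at most $|Y|$ points of polynomial dimension. The sets on one level are disjoint. A query visits at most $LT$ nodes and $T$ leaves. At a node it makes polynomially many comparisons and Euclidean queries, and the Euclidean queries do not involve $\kappa$. Routing the training queries costs at most as much as $n$ queries. These facts give the stated bounds.
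\end{proof}

Finally, we prove the corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Split $S$ into two equal halves. If $n$ is odd, check the remaining item directly, and if $n\le3$, scan $S$. Given one half, the other half and the query are i.i.d. Index each half with the other as its training set and with failure probability $\delta/2$, and return the nearest answer. Passing to a subset does not increase the effective rank.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
In each case $d(x,y)^2=\sum_id_1(x_i,y_i)^2$ for a Hilbert distance $d_1$ in one variable. For $d_1(u,v)=|u-v|^{p/2}$ this is Schoenberg's theorem~\cite{schoenberg}. The distance $d_1(u,v)=|u-v|/\sqrt{u+v}$ comes from the positive semi-definite kernel $2uv/(u+v)=2\int_0^\infty ue^{-ut}\,ve^{-vt}\,dt$. Take $\Phi$ to be the direct sum of the one-variable embeddings. In both cases
\[
|f(u)-f(v)|^\beta\le d_1(u,v)\le2|f(u)-f(v)|^\beta ,
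\]
with $f(u)=u$ and $\beta=p/2$ in the first, and $f(u)=\sqrt u$ and $\beta=1$ in the second.

Let $A\subseteq S$ have diameter $\Delta$. In each coordinate, the values of $f$ on $A$ lie in an interval of length $\Delta^{1/\beta}$. Cut it into $\lceil(2\sqrt{d_0}/\gamma)^{1/\beta}\rceil\le5d_0/\gamma^2$ equal pieces, and choose a representative from each occupied piece. Every coordinate of every item of $A$ is within $d_1$-distance $\gamma\Delta/\sqrt{d_0}$ of its representative. Hence $\Phi(A)$ lies within $\gamma\Delta$ of the span of at most $5d_0^2/\gamma^2$ vectors, which proves the rank bound.

Now apply Theorem~\ref{thm:main} or Corollary~\ref{cor:iid}, with $1/\eps=\lceil100c+\ln n\rceil$ and the first structure of Theorem~\ref{thm:euclid}. Here $n^\eps\le e$, so $M=\mathrm{poly}(d_0\log n/\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Number the items in binary with $b=\lceil\log_2n\rceil$ bits. Each bit splits $S$ into two parts. Index each part with $\nu$ uniform on the other part, with $\eps$ as in the preceding proof and failure probability $\delta/b$. Then query every item of the other part. The expected total number of failed queries is at most $\delta n$. Each item differs from its nearest neighbor in some bit. So the nearest of its $b$ answers is a $(c+o(1))$-approximate nearest neighbor, unless one of its queries failed.
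\end{proof}

\end{document}
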